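# On the Rigidity of Feature Averaging in Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging a neural network over a symmetry group makes it invariant, and is commonly understood to compress it. We determine exactly what the average discards. Consider a fully connected tanh or SiLU network with at least two hidden layers, and any compact group acting orthogonally on its input. For almost every network, the average determines every weight and bias, up to neuron symmetries and a single orthogonal transformation of the input. In particular, a generic deep network is determined in this sense by its spherical mean, a function of one variable. This lets us compute the symmetrized KL divergence in PAC-Bayes bounds, a problem left open by Lyle et al. (2020). For a finite group $\mathcal G$ and the usual priors, averaging saves at most $\log|\mathcal G|$ nats, whatever the size of the network, and data augmentation obtains the same saving. The proof reduces Taylor coefficients modulo primes, where high-order input derivatives act as first-order perturbations of individual hidden neurons.

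## 1. Introduction

When a prediction problem has a known symmetry, two methods can exploit it with any architecture. Data augmentation (DA) trains on transformed copies of the examples. Feature averaging (FA) averages the network's output over the transformations.

Lyle et al. (2020) proposed compression as a principal reason to prefer FA. Many functions share the same average, so averaging can only decrease the KL term of a PAC-Bayes bound. They called the decrease the *symmetrization gap* and evaluated it for a linear model, where all but one parameter disappears. They left its computation for nonlinear networks open, and noted that their comparison lacked lower bounds.

These problems lead to a more basic one. Which deep networks have the same average? How many parameters does averaging remove? For the full orthogonal group the average depends only on $|x|$, and one might expect little of the network to survive.

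We find that **the average of a generic deep network retains the entire network, apart from its orientation**. The compression seen in linear models is therefore almost absent once there are two hidden layers.

### 1.1. Summary of Results

Let $\mathcal G$ be a closed subgroup of $O(d)$, and let $\widehat{\mathcal G}$ be the largest subgroup of $O(d)$ with the same orbits. Table 1 compares linear and deep models.

**Table 1.** The effect of averaging, when $\mathcal G$ is finite or the first hidden layer has at least $d$ neurons. Gaps refer to a centered isotropic Gaussian prior.

| | Linear model | Deep network |
|---|---|---|
| Information lost | all non-invariant directions | one element of $\widehat{\mathcal G}$ (Cor. 2) |
| KL term, FA against DA | can be smaller by any amount | equal (Thm. 3) |
| Gap, finite $\mathcal G$ | unbounded | at most $\log\lvert\mathcal G\rvert$ (Thm. 4) |
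| Gap, Gaussian posterior | can be quadratic in the mean | at most logarithmic in the mean (Thm. 4) |
| Dimensions removed | codimension of the fixed space | exactly $\dim\widehat{\mathcal G}$ (Thm. 6) |

**Rigidity** (Section 3). Theorem 1 describes all networks of a given architecture that have the same average as a generic one. It holds simultaneously for every compact group, and extends the generic weight identifiability of Fefferman (1994) from a network's outputs to its group averages.

**Generalization** (Section 4). We derive a formula for the symmetrized KL divergence and bound the gap. We also show that Monte Carlo averaging over a connected group has no gap, and prove statistical lower bounds for the averaged model.

## 2. Background

Let $\lambda$ be the Haar probability measure on $\mathcal G$. The **symmetrization** of $f:\mathbb R^d\to\mathbb R$ is
$$f^\circ(x)=\mathbb E_{G\sim\lambda}[f(Gx)].$$

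We study fully connected networks
$$f_\theta(x)=W_{L+1}\,\sigma\big(\cdots\sigma(W_1x+b_1)\cdots\big)+b_{L+1},\qquad \theta\in\mathbb R^D.$$
Throughout, $d\ge2$, there are $L\ge2$ hidden layers, and their widths $n_1,\dots,n_L$ are at least $2$. The activation is $\sigma(z)=z^m\tau(z)$, where either

- $m=0$ and $\tau=\tanh$; or
- $m=1$ and $\tau(z)=1/(1+e^{-z})$, which gives SiLU.

Logistic networks are affine reparametrizations of tanh networks and need no separate treatment.

The group $\Pi$ of **neuron symmetries** consists of the permutations within hidden layers. For tanh it also includes negating the bias and all incoming and outgoing weights of a neuron. It leaves $f_\theta$ unchanged. An element $U\in O(d)$ acts on parameters by $W_1\mapsto W_1U^\top$. These two actions on $\mathbb R^D$ are orthogonal and commute.

### 2.1. Averaging and Identifiability

**Averaging in linear classes** is well understood. Elesedy and Zaidi (2021) express its benefit in linear regression through the dimension of the discarded subspace. Mei et al. (2021), Bietti et al. (2021) and Tahmasebi and Jegelka (2023) quantify the gain for kernel methods. In these settings averaging projects the model class onto a subspace. Maass and Fontbona (2024) compare FA and DA in the mean-field limit of shallow models.

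**Identifiability** asks whether a function determines the network that computes it. Fefferman (1994) proved this for generic deep tanh networks by studying complex singularities, and Vlačić and Bölcskei (2021) removed the genericity assumptions. Recent work treats finite samples (Grohs and Trödler, 2026), polynomial activations (Kohn et al., 2026), ReLU (Grillo and Montúfar, 2026) and polynomial group convolutions (Hendi et al., 2026).

For a finite group, the average of a tanh network is a larger tanh network, to which the theory of Vlačić and Bölcskei applies. For an infinite group it is an integral over a continuum of networks, and the results above do not cover it.

### 2.2. PAC-Bayes Bounds and the Symmetrization Gap

Fix a prior $P$, numbers $t>0$ and $\delta\in(0,1)$, and the 0-1 loss. With probability at least $1-\delta$ over $n$ i.i.d. examples, the risk $R$ and empirical risk $\widehat R$ of every posterior $Q$ satisfy (Catoni, 2007)
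$$R(Q)\le\frac{1-\exp\big(-t\widehat R(Q)-\frac1n(\mathrm{KL}(Q\|P)+\log\frac1\delta)\big)}{1-e^{-t}}.\tag{1}$$

We regard predictors as elements of $C(\mathcal X)$, where $\mathcal X$ is a closed ball centered at the origin. For a distribution $Q$ on parameters, let $Q^f$ be the law of $f_\theta$ and $Q^\circ$ the law of $f_\theta^\circ$. The **symmetrization gap** of Lyle et al. (2020) is
$$\Delta^\circ(Q\|P)=\mathrm{KL}(Q^f\|P^f)-\mathrm{KL}(Q^\circ\|P^\circ).$$
It is nonnegative by the data-processing inequality. Beck and Ochs (2026) extend this argument to non-compact groups and non-invariant data.

## 3. Feature Averaging Preserves the Network

Call $W,W'\in\mathbb R^{n_1\times d}$ **$\mathcal G$-equivalent** if $W^\top\beta$ and $W'^\top\beta$ lie in the same $\mathcal G$-orbit for every $\beta\in\mathbb R^{n_1}$. This implies $WW^\top=W'W'^\top$, and hence $W'=WU^\top$ for some $U\in O(d)$.

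**Theorem 1.** *For each architecture there is a set $\Omega\subset\mathbb R^D$ of full Lebesgue measure with the following property. For every closed subgroup $\mathcal G\subset O(d)$, every $\theta\in\Omega$ and every $\theta'\in\mathbb R^D$, these statements are equivalent:*

1. *$f_\theta^\circ=f_{\theta'}^\circ$ on a nonempty open set.*
2. *After a neuron symmetry is applied to $\theta'$, the two networks have the same biases and the same matrices $W_2,\dots,W_{L+1}$, and $W_1'$ is $\mathcal G$-equivalent to $W_1$.*

The competitor $\theta'$ need not be generic. All proofs are in Appendix A.

The conclusion simplifies under the following condition:

> **(A)** Either $\mathcal G$ is finite, or $n_1\ge d$.

Write $\widehat{\mathcal G}=\{U\in O(d):Ux\in\mathcal Gx\text{ for all }x\}$, and put $\mathcal H=\Pi\times\widehat{\mathcal G}$ and $r=\dim\widehat{\mathcal G}$. A finite group has $\widehat{\mathcal G}=\mathcal G$, because $\mathbb R^d$ is not a finite union of proper subspaces. For $SO(d)$ we have $\widehat{\mathcal G}=O(d)$.

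**Corollary 2.** *Assume (A) and let $\theta\in\Omega$. Then $f_{\theta'}^\circ=f_\theta^\circ$ if and only if $\theta'\in\mathcal H\theta$.*

### 3.1. Reading Hidden Neurons from Input Derivatives

The average determines $\Delta^kf_\theta(0)$ for every $k$, where $\Delta$ is the Laplacian. These numbers are integer polynomials in the weights and the neuron values. They are complicated, but they simplify modulo a prime $p$, where the $p$-th power of a derivation is again a derivation.

For our activations, this new derivation perturbs every hidden neuron directly (Lemma 7). Comparing the resulting congruences over infinitely many primes gives an identity between real numbers (Proposition 9). It implies that two networks with equal averages have the same even-order response to *internal* perturbations, up to a linear change of coordinates. The layers can then be recovered one at a time.

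The operation $\partial\mapsto\partial^p$ underlies the theory of $p$-curvature (Katz, 1972). Our final step compares complex poles, as Fefferman's argument does.

## 4. Feature Averaging Barely Compresses

### 4.1. Computing the Symmetrized KL

Let $\overline Q$ be the average of $Q$ over $\mathcal H$. Let $Q^{\rm aug}$ be the law of the unaveraged predictor $x\mapsto f_\theta(Ux)$, where $\theta\sim Q$ and $U$ is an independent Haar element of $\widehat{\mathcal G}$.

For each $x$, both $Ux$ and $Gx$ are uniform on the orbit of $x$. Thus the empirical risk of $Q^{\rm aug}$ is the augmented empirical risk of $Q$. For invariant data, its true risk is that of $Q$. Applying (1) to $Q^{\rm aug}$ and $P^{\rm aug}$ therefore gives a bound for data augmentation.

**Theorem 3.** *Assume (A). If $Q$ and $P$ have densities on $\mathbb R^D$, then*
$$\mathrm{KL}(Q^\circ\|P^\circ)=\mathrm{KL}(Q^{\rm aug}\|P^{\rm aug})=\mathrm{KL}(\overline Q\|\overline P).$$

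FA and DA thus admit bounds with the same complexity term. We next evaluate that term for invariant priors, which include centered isotropic Gaussians.

**Theorem 4.** *Assume (A). Let $P$ have an $\mathcal H$-invariant density, and let $\mathrm{KL}(Q\|P)<\infty$.*

*(a) The symmetrized divergence is $\mathrm{KL}(Q^\circ\|P^\circ)=\mathrm{KL}(Q\|P)-\mathrm{KL}(Q\|\overline Q)$.*

*(b) If $\mathcal G$ is finite, then $\Delta^\circ(Q\|P)\le\log|\mathcal G|$.*

*(c) If $Q=\mathcal N(\mu,\Sigma)$ and $a$ is the smallest eigenvalue of $\Sigma$, then*
$$\Delta^\circ(Q\|P)\le r\log\Big(\frac{\|\Sigma\|_F}{a}+\frac{|\mu|}{\sqrt a}\Big)+c_{\mathcal G},$$
*where $c_{\mathcal G}$ depends only on the subgroup $\mathcal G\subset O(d)$.*

*(d) If $\mathcal G$ is finite and $Q=\mathcal N(\mu,\Sigma)$ with $\Sigma\preceq s^2I$, then*
$$\mathrm{KL}(Q^\circ\|P^\circ)=\mathrm{KL}(Q\|P)-\log|\mathcal H|+\epsilon,\qquad 0\le\epsilon\le\sum_{h\in\mathcal H\setminus\{1\}}e^{-|h\mu-\mu|^2/(8s^2)}.$$

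For these networks, this answers the question in Section 4.3 of Lyle et al. (2020). Part (a) replaces a divergence between laws on function space by a finite-dimensional integral. Part (d) gives a closed form, up to an exponentially small error, for concentrated posteriors. Dziugaite and Roy (2017) considered averaging a posterior over weight symmetries to improve a bound. Theorem 1 shows that, with $\mathcal H$ as the symmetry group, this device captures the entire effect of FA on the KL term.

### 4.2. Practical Feature Averaging

In practice one uses a sampled average $S_kf(x)=k^{-1}\sum_{j\le k}f(G_jx)$. Since $(S_kf)^\circ=f^\circ$, its gap is at most $\Delta^\circ$. For connected groups the gap vanishes.

**Proposition 5.** *Let $\mathcal G$ be connected and let $G_1,G_2,\dots$ be i.i.d. Haar elements. Almost surely, for every $k$ and all parameter distributions $Q$ and $P$, the KL divergence between the laws of $S_kf_\theta$ under $Q$ and $P$ equals $\mathrm{KL}(Q^f\|P^f)$.*

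### 4.3. Lower Bounds

Rigidity also limits what any learning method can achieve with the averaged model.

**Theorem 6.** *Assume (A).*

*(a) For almost every $\theta$, the functions $\partial f_\theta^\circ/\partial\theta_i$ span a space of dimension exactly $D-r$.*

*(b) The class $\{f_\theta^\circ\}$ has pseudo-dimension at least $D-r$.*

*(c) Let $X$ have a density on $\mathcal X$, and let $Y$ be $f_\theta^\circ(X)$ plus independent $\mathcal N(0,s^2)$ noise. For every nonempty open $\Theta\subset\mathbb R^D$ and all estimators $\widehat f_n$ based on $n$ examples,*
$$\liminf_{n\to\infty}\ n\sup_{\theta\in\Theta}\mathbb E\|\widehat f_n-f_\theta^\circ\|_{L^2(X)}^2\ge s^2(D-r).$$

For a finite group, $r=0$, and the constant in (c) is that of a regular model with all $D$ parameters.

## 5. Example: Rotation-Invariant Regression

Take $\mathcal G=O(3)$. Every linear model $w^\top x$ averages to zero, so averaging removes all of its parameters.

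Now take two hidden layers of width $100$, so that $D=10{,}601$. The average is a function of the radius alone. By Theorem 6, these radial functions form a family of dimension $10{,}598$. By Corollary 2, almost every one of them determines its network up to neuron symmetries and an orthogonal transformation.

Finitely many values suffice. Sontag (2002) shows that, in a jointly analytic family with $D$ parameters and a connected input space, $2D+1$ generic inputs distinguish any two different functions. A generic network is therefore determined, in the same sense, by its means over $2D+1$ generic concentric spheres.

## 6. Practical Implications and Conclusions

**Compare FA and DA through their empirical risks.** Under (A), their KL terms can be made equal. FA can still do better, since it lowers convex losses by Jensen's inequality and may fit the data with a different posterior. For the four right-angle rotations of an image, however, the symmetrization gap under an invariant prior is below $1.39$ nats.

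**Measure compression at finite resolution.** Our results concern exact information. We prove no stability estimate, and the asymptotic regime of Theorem 6(c) may begin late when the group is large. The results are thus compatible with nonparametric gains from invariance. They indicate that a compression-based account of such gains must identify networks whose averages are merely close.

We have treated fully connected networks averaged at the output. Convolutional layers, GELU, and averaging followed by a nonlinear head remain open. Appendix B shows that Theorem 1 fails for one hidden layer and for ReLU.

## References

- Beck, A. and Ochs, P. (2026). Symmetries in PAC-Bayesian learning. *ICML*. arXiv:2510.17303.
- Bietti, A., Venturi, L. and Bruna, J. (2021). On the sample complexity of learning under invariance and geometric stability. *NeurIPS*.
- Catoni, O. (2007). *PAC-Bayesian Supervised Classification*. IMS.
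- Dziugaite, G. K. and Roy, D. M. (2017). Computing nonvacuous generalization bounds for deep (stochastic) neural networks with many more parameters than training data. *UAI*.
- Elesedy, B. and Zaidi, S. (2021). Provably strict generalisation benefit for equivariant models. *ICML*.
- Fefferman, C. (1994). Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana* 10.
- Grillo, M. and Montúfar, G. (2026). Most ReLU networks admit identifiable parameters. arXiv:2605.03601.
- Grohs, P. and Trödler, M. (2026). Full rank and stable sampling of tanh networks. arXiv:2611.25867.
- Hendi, Y., Persson, D. and Larfors, M. (2026). The geometry of polynomial group convolutional neural networks. arXiv:2603.29566.
- Katz, N. (1972). Algebraic solutions of differential equations ($p$-curvature and the Hodge filtration). *Invent. Math.* 18.
- Kechris, A. (1995). *Classical Descriptive Set Theory*. Springer.
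- Kohn, K., Marchetti, G. L., Massarenti, A. and Mella, M. (2026). Linear independence of polynomial compositions and identifiability of deep neural networks. arXiv:2608.27113.
- Kolchin, E. (1973). *Differential Algebra and Algebraic Groups*. Academic Press.
- Lyle, C., van der Wilk, M., Kwiatkowska, M., Gal, Y. and Bloem-Reddy, B. (2020). On the benefits of invariance in neural networks. arXiv:2005.00178.
- Maass, J. and Fontbona, J. (2024). Symmetries in overparametrized neural networks: a mean-field view. *NeurIPS*.
- Mei, S., Misiakiewicz, T. and Montanari, A. (2021). Learning with invariances in random features and kernel models. *COLT*.
- Sontag, E. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* 12.
- Tahmasebi, B. and Jegelka, S. (2023). The exact sample complexity gain from invariances for kernel regression. *NeurIPS*.
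- van der Vaart, A. (1998). *Asymptotic Statistics*. Cambridge University Press.
- Vlačić, V. and Bölcskei, H. (2021). Affine symmetries and neural network identifiability. *Adv. Math.* 376.

## A. Proofs

### A.1. Probes and Generic Parameters

Let $V_1,\dots,V_L$ be the hidden layers, $V$ their union, and $V_{L+1}=\{o\}$ the output. We attach a **probe** $c_v\in\mathbb R$ to each hidden neuron. Set $z_v=(W_1x+b_1)_v$ for $v\in V_1$, and
$$h_v=z_v^m\,\tau(z_v+c_v),\qquad z_w=\sum_{v\in V_l}W_{wv}h_v+b_w\quad(w\in V_{l+1}).$$
Write $F(x,c)=z_o$, so that $F(x,0)=f_\theta(x)$. The symbols $\partial_i$ and $\nabla$ refer to $x$, and $E_u=\partial/\partial c_u$. Primes on $\tau$ and $\sigma$ denote derivatives. On network quantities they refer to $\theta'$.

Let $\mathcal R$ be the ring of functions of $(\theta,x,c)$ generated over $\mathbb Z$ by the weights, all $z_v$ including $z_o$, and the functions $\tau_v=\tau(z_v+c_v)$. Since $\tau'\in\mathbb Z[\tau]$, induction over layers shows that $\mathcal R$ is closed under every $\partial_i$ and $E_u$.

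Let $\mathbb A$ be the field of real algebraic numbers. Call $\theta$ **generic** if every $\mathbb A$-linear combination of elements of $\mathcal R$ that vanishes at $(\theta,0,0)$ vanishes at $(\vartheta,0,0)$ for all $\vartheta\in\mathbb R^D$. Let $\Omega$ be the set of generic parameters. Its complement is a countable union of zero sets of nonzero analytic functions, and so is null. At a generic parameter, all weights and all $z_v(0,0)$ are nonzero, and $W_1$ has full rank.

An average of a real-analytic function over $\mathcal G$ is real-analytic. Statement 1 of Theorem 1 therefore implies $f_\theta^\circ=f_{\theta'}^\circ$ on all of $\mathbb R^d$.

### A.2. Reduction Modulo Primes

**Lemma 7.** *For every odd prime $p$, as operators on $\mathcal R/p\mathcal R$,*
$$\partial_i^p=\sum_{u\in V}(\partial_iz_u)^pE_u.\tag{2}$$

*Proof.* We first prove the classical Kummer-type congruence $\tau^{(p)}\equiv\tau'$ modulo $p\mathbb Z[\tau]$. For tanh, differentiation acts on polynomials in $t=\tau$ as $\mathsf D=(1-t^2)\,d/dt$. The element $e=(1+t)/(1-t)$ generates $\mathbb F_p(t)$ and satisfies $\mathsf De=2e$. By the Leibniz rule, $\mathsf D^p$ is a derivation in characteristic $p$. Since $\mathsf D^pe=2^pe=\mathsf De$, we get $\mathsf D^p=\mathsf D$. For the logistic function, use $\mathsf D=t(1-t)\,d/dt$ and $e=t/(1-t)$, which satisfies $\mathsf De=e$.

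Let $\delta$ be the right side of (2). Both sides are derivations. They kill the weights, and they kill $z_v$ for $v\in V_1$.

Suppose they agree on $z_v$. Faà di Bruno's formula expresses $\partial_i^p\tau_v$ as a sum over the set partitions of $\mathbb Z/p\mathbb Z$. Cyclic shifts of a partition contribute equal terms, and only the finest and coarsest partitions are fixed by the shifts. Hence, modulo $p$,
$$\partial_i^p\tau_v\equiv\tau^{(p)}\,(\partial_iz_v)^p+\tau'\,\partial_i^pz_v\equiv\tau'\,\big((\partial_iz_v)^p+\delta z_v\big)=\delta\tau_v,$$
with the derivatives of $\tau$ evaluated at $z_v+c_v$. So the two derivations agree on $h_v$. Agreement on all $h_v$ in a layer gives agreement on all $z_w$ in the next. By induction they agree on all generators. ∎

The next lemma turns congruences into an identity. It uses the Wronskian argument of differential algebra (Kolchin, 1973).

**Lemma 8.** *Let $B\subset\mathbb R$ be a finitely generated ring. Suppose that finitely many $a_i,y_i\in B$ satisfy $\sum_ia_i^py_i\in pB$ for every odd prime $p$. Then $\sum_ia_i\otimes y_i=0$ in $\mathbb R\otimes_{\mathbb A}\mathbb R$.*

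*Proof.* Reorder so that $y_1,\dots,y_k$ is a basis of the $\mathbb A$-span of the $y_i$. Write $y_i=\sum_{j\le k}\mu_{ij}y_j$ with $\mu_{ij}\in\mathbb A$. We must show that each $A_j=\sum_i\mu_{ij}a_i$ vanishes. Suppose, say, that $A_1\ne0$.

Enlarging $B$ preserves the hypothesis. Adjoin the $\mu_{ij}$, and let $K$ be the fraction field. Let $\delta_1,\dots,\delta_s$ be the derivations of $K$ given by partial differentiation with respect to a transcendence basis over $\mathbb Q$. Their common kernel is $K\cap\mathbb A$.

Let $\Theta$ range over all compositions of these derivations, including the identity. The subspace
$$\Big\{\kappa\in K^k:\ \sum_j\kappa_j\Theta y_j=0\text{ for all }\Theta\Big\}$$
is stable under each $\delta_i$. If it is nonzero, take a nonzero element of minimal support and scale one entry to $1$. Its derivatives have smaller support, so they vanish. Its entries then lie in $\mathbb A$, contradicting the independence of $y_1,\dots,y_k$. The subspace is therefore zero, and there are $\Theta_1,\dots,\Theta_k$ with $J=\det(\Theta_iy_j)\ne0$.

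Adjoin $J$, $1/J$ and $1/A_1$ to $B$. Then invert a common denominator of the derivatives of its generators. The resulting ring, still called $B$, is finitely generated and stable under every $\delta_i$.

Put $u_j=\sum_i\mu_{ij}a_i^p$. Then $\sum_ju_jy_j\in pB$, and every $\delta_iu_j$ lies in $pB$. Applying $\Theta_i$ gives $\sum_ju_j\Theta_iy_j\in pB$. Since $J$ is a unit, $u_1\in pB$.

By the Nullstellensatz, $B\otimes\mathbb Q$ has a quotient that is a number field. Hence $B$ maps into $\mathcal O[1/N]$, where $\mathcal O$ is the ring of integers of that field and $N$ is a positive integer. Infinitely many primes split completely in any number field. So for some odd $p$ there is a unital homomorphism $\chi:B\to\mathbb F_p$. Fermat's little theorem gives $\chi(A_1)=\chi(u_1)=0$, which is impossible because $A_1$ is a unit. ∎

**Proposition 9.** *Suppose $f_\theta^\circ=f_{\theta'}^\circ$. Let $\Psi$ be a $\mathcal G$-invariant homogeneous polynomial on $\mathbb R^d$ of degree $k\ge1$. At $x=0$ and $c=0$, define $a_\alpha$ and $y_\alpha$ by*
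$$\Psi\Big(\sum_{u\in V}\beta_u\nabla z_u\Big)=\sum_{|\alpha|=k}a_\alpha\beta^\alpha,\qquad y_\alpha=E^\alpha F.$$
*Then, in $\mathbb R\otimes_{\mathbb A}\mathbb R$,*
$$\sum_\alpha a_\alpha\otimes y_\alpha=\sum_\alpha a'_\alpha\otimes y'_\alpha.\tag{3}$$

*Proof.* Since $\mathcal G$ is orthogonal, $\Psi(\partial)$ commutes with its action. Therefore
$$\Psi(\partial)^pf_\theta(0)=\Psi(\partial)^pf_\theta^\circ(0)=\Psi(\partial)^pf_{\theta'}(0).$$

Write $\Psi=\sum_\nu\kappa_\nu x^\nu$, and temporarily treat the $\kappa_\nu$ as indeterminates adjoined to $\mathcal R$. Modulo $p$, multiplication by a $p$-th power commutes with every derivation. Lemma 7 thus gives
$$\Psi(\partial)^p\equiv\sum_\nu\kappa_\nu^p\prod_i\Big(\sum_u(\partial_iz_u)^pE_u\Big)^{\nu_i}\equiv\sum_\alpha a_\alpha^pE^\alpha.$$
Here the $a_\alpha$ are not yet evaluated, and both steps use the fact that taking $p$-th powers is a homomorphism of any commutative ring of characteristic $p$.

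Apply this to $F$ and evaluate. Let $B$ be generated by the coefficients of $\Psi$ and the values of the generators of $\mathcal R$ at $(\theta,0,0)$ and $(\theta',0,0)$. Subtracting the congruences for the two networks gives
$$\sum_\alpha a_\alpha^py_\alpha+\sum_\alpha(a'_\alpha)^p(-y'_\alpha)\in pB.$$
Lemma 8 completes the proof. ∎

### A.3. Two Independence Lemmas

Let $\mathcal U_l=\mathbb R^{V_1\cup\dots\cup V_l}$, with $\mathcal U_0=0$, and put
$$Z_l=\bigcup_{j\in V_l}(\mathcal U_{l-1}\oplus\mathbb Re_j).$$
We call these $n_l$ subspaces the *components* of $Z_l$. A polynomial vanishes on $Z_l$ exactly when each of its monomials involves two different neurons of $V_l$.

**Lemma 10.** *Let $w\in V_{l+1}$, and let $\Phi$ be a polynomial on $\mathcal U_l$ without constant term. Then $\Phi(E)z_w(0,0)=0$ for all parameters if and only if $\Phi$ vanishes on $Z_l$.*

*Proof.* We have $E_uE_vz_w=0$ for distinct $u,v\in V_l$, which proves one direction. For the other, first let $m=0$, allowing either choice of $\tau$. All derivatives are taken at $x=0$ and $c=0$.

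*Claim.* Let $\Xi$ be any polynomial on $\mathcal U_l$. If $\Xi(E)\exp(\sum_{v\in V_l}\eta_vh_v)=0$ for all $\eta$ and all parameters, then $\Xi=0$.

Differentiating in $\eta$ shows that $\Xi(E)$ kills all polynomials in $(h_v)_{v\in V_l}$. By Taylor expansion it kills all smooth functions of these variables. Since $\tau$ is a diffeomorphism onto its image, it kills $\exp(\sum_v\nu_v(z_v+c_v))$. Thus
$$\Xi(E,\nu)\exp\Big(\sum_{v\in V_l}\nu_vz_v\Big)=0,$$
where $\nu$ replaces the variables of layer $l$. For $l=1$ this says $\Xi(\nu)=0$. For $l>1$, the exponent is an affine function of $(h_u)_{u\in V_{l-1}}$ with coefficient vector $W_l^\top\nu$. For fixed $\nu\neq0$ this vector is arbitrary, so induction gives $\Xi(\cdot,\nu)=0$. The claim follows.

Now suppose that $\Phi(E)z_w=0$ for all parameters. Let $\Phi_j$ be the restriction of $\Phi$ to the component indexed by $j$. Taking $W_{wj}$ to be the only nonzero weight into $w$ gives $\Phi_j(E)\tau(z_j+c_j)=0$. For any smooth function $g$,
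$$\Phi_j(E)g(z_j+c_j)=\sum_kr_k\,g^{(k)}(z_j),$$
with $r_k$ independent of $g$ and of $b_j$. The derivatives of $\tau$ are polynomials in $\tau$ of distinct degrees. Varying $b_j$ therefore shows that every $r_k$ vanishes.

Take $g(s)=e^{\nu s}$ with $\nu\ne0$. Then $\Phi_j(E,\nu)e^{\nu z_j}=0$. Hence $\Phi_j(\cdot,\nu)=0$, directly if $l=1$ and by the claim for $l-1$ otherwise. Thus $\Phi_j=0$ for every $j$.

It remains to treat SiLU. Put $\zeta_v=z_v(0,0)$, $t_v=\tau(\zeta_v)$ and $\Delta_v=z_v(0,c)-\zeta_v$. Let $\widehat\tau(t;s)$ be the Taylor series of $\tau$ about a point where its value is $t$. Its coefficients are polynomials in $t$. As power series in $c$, we have $\Delta_v=0$ on $V_1$, and in later layers
$$\Delta_u=\sum_vW_{uv}\big[(\zeta_v+\Delta_v)\,\widehat\tau(t_v;\Delta_v+c_v)-\zeta_vt_v\big].$$
So $\Phi(E)z_w(0,0)$ is a polynomial in $(W,\zeta,t)$. The weights and the $\zeta_v$ can be chosen freely, and $\tau$ is not an algebraic function. Vanishing for all parameters therefore forces this polynomial to be zero.

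Substitute $\zeta_v=1/\varepsilon$, replace $W$ by $\varepsilon W$, and let $\varepsilon\to0$ with $t$ fixed. The recursion becomes that of the logistic network with $m=0$, for which the lemma has been proved. ∎

Define the quadratic form $q_\theta(\beta)=|\sum_{u\in V}\beta_u\nabla z_u(0,0)|^2$ on $\mathbb R^V$.

**Lemma 11.** *A polynomial equation satisfied by the coefficients of $q_\vartheta$ for every $\vartheta$ is satisfied by those of $\ell_1^2+\ell_2^2$ for all linear forms $\ell_1,\ell_2$ on $\mathbb R^V$.*

*Proof.* With zero biases, $\nabla z_w=\sigma'(0)\sum_vW_{wv}\nabla z_v$, and $\sigma'(0)\ne0$. We can therefore prescribe the gradients to be any vectors in $\mathbb R^2\subset\mathbb R^d$, provided that those of each layer span $\mathbb R^2$. Such families are dense among all families in $\mathbb R^2$, because $n_l\ge2$. Now use continuity. ∎

### A.4. From Averages to Probes

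Write $Z=Z_L$, $q=q_\theta$ and $q'=q_{\theta'}$.

**Proposition 12.** *Let $\theta$ be generic and $f_\theta^\circ=f_{\theta'}^\circ$. There is an invertible matrix $T$ with entries in $\mathbb A$ such that*
$$F(0,c)+F(0,-c)=F'(0,Tc)+F'(0,-Tc)\qquad(c\in\mathbb R^V),\tag{4}$$
$$q'(\xi)=q(T^\top\xi)\qquad(\xi\in Z).\tag{5}$$

*Proof.* Let $\mathcal P_k$ be the space of restrictions to $Z$ of homogeneous polynomials of degree $k$. The monomials that do not vanish on $Z$ form a basis, and we call their exponents *admissible*. The functional $\langle\Phi\rangle=\Phi(E)F(0,0)$ is well defined on $\mathcal P_k$. So is its counterpart $\langle\Phi\rangle'$.

**Step 1: a linear map in each degree.** Apply (3) with $\Psi(x)=|x|^{2k}$. Only admissible exponents contribute. The vectors $a$ and $a'$ are the coordinates of $q^k$ and $(q')^k$ in $\mathcal P_{2k}$.

The $y_\alpha$ are linearly independent over $\mathbb A$, by genericity and Lemma 10. So are the $a_\alpha$. Indeed, by genericity and Lemma 11, a relation among them would hold for all powers $\ell^{2k}$ of linear forms, and these span $\mathcal P_{2k}$.

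Choose $\mathbb A$-linear functionals $\mathbb R\to\mathbb A$ dual to the $y_\alpha$, and apply them to the second factor of (3). This expresses $a$ as a square matrix over $\mathbb A$ times $a'$. The matrix is invertible because the entries of $a$ are independent. Call its inverse $M_k$, so that $a'=M_ka$. Substituting in (3) and using the independence of the $a_\alpha$ gives $y=M_k^\top y'$. Thus
$$M_k(q^k)=(q')^k=(M_1q)^k,\qquad \langle\Phi\rangle=\langle M_k\Phi\rangle'\quad(\Phi\in\mathcal P_{2k}).\tag{6}$$

The identity $M_k(q^k)=(M_1q)^k$ is a system of polynomial equations over $\mathbb A$ in the coefficients of $q$. By genericity and Lemma 11,
$$M_k\big((\ell_1^2+\ell_2^2)^k\big)=\big(M_1(\ell_1^2+\ell_2^2)\big)^k\tag{7}$$
for all linear forms $\ell_1,\ell_2$.

**Step 2: $M_1$ is a change of variables.** The cross term of (7) for $k=2$ gives $M_2(\ell_1^2\ell_2^2)=M_1(\ell_1^2)M_1(\ell_2^2)$. By bilinearity, $M_2(\Phi_1\Phi_2)=M_1(\Phi_1)M_1(\Phi_2)$ for all quadratic forms. Hence all $2\times2$ minors of the symmetric matrix $C_{uv}=M_1(\beta_u\beta_v)$ vanish on $Z$.

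Restrict $C$ to the component indexed by $j\in V_L$. Its entries span all quadratic forms on that component, because $M_1$ is onto. By unique factorization, a symmetric polynomial matrix of rank one has the form $g\varphi_j\varphi_j^\top$, where $g$ is a polynomial and $\varphi_j$ is a vector of polynomials with no common factor. By homogeneity, either $g$ is quadratic and $\varphi_j$ is constant, or $g$ is constant and $\varphi_j$ is linear. In the first case the entries would span only a line, which is impossible. After rescaling,
$$C=\varepsilon_j\varphi_j\varphi_j^\top,\qquad\varepsilon_j=\pm1.$$
The linear map $\varphi_j$ is injective, since all quadratic forms vanish on its kernel.

All components contain $\mathcal U_{L-1}$, which is nonzero because $L\ge2$. Comparing the formulas there shows that the $\varepsilon_j$ have a common value $\varepsilon$, and that $\varphi_i(\xi)=\pm\varphi_j(\xi)$ for $\xi\in\mathcal U_{L-1}$. The sign can be taken independent of $\xi$, since a vector space is not a union of two proper subspaces. After changing signs, the $\varphi_j$ agree on $\mathcal U_{L-1}$. They are then restrictions of one linear map $\varphi$ on $\mathbb R^V$, and $M_1\Phi=\varepsilon\,\Phi\circ\varphi$ on $Z$.

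The forms $q$ and $q'$ are nonnegative, and $q'=M_1q\ne0$ on $Z$. Hence $\varepsilon=1$. Put $T=\varphi^\top$, which gives (5). Its entries are algebraic, because $\varphi(e_v)_u^2=C_{uu}(e_v)\in\mathbb A$.

**Step 3: Taylor coefficients.** For $\ell_c(\beta)=c\cdot\beta$ we have $M_1(\ell_c^2)=\ell_{Tc}^2$. Since $M_1$ is injective and $Z$ spans $\mathbb R^V$, the matrix $T$ is invertible. By (6) and (7),
$$\langle\ell_c^{2k}\rangle=\langle\ell_{Tc}^{2k}\rangle'\qquad(k\ge1).$$
Also $F(0,0)=f_\theta^\circ(0)=F'(0,0)$. The two sides of (4) thus have the same Taylor series, and both are real-analytic. ∎

### A.5. Proof of Theorem 1 and Corollary 2

Suppose first that statement 2 holds. Fix $x$ and $\beta$, and choose $g\in\mathcal G$ with $W_1'^\top\beta=gW_1^\top\beta$. Then $\beta\cdot W_1'Gx=\beta\cdot W_1g^{-1}Gx$, which has the same law as $\beta\cdot W_1Gx$. By the Cramér–Wold theorem, $W_1'Gx$ and $W_1Gx$ have the same law. The averages therefore agree.

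For the converse, take $T$ from Proposition 12. We set $x=0$ and write $z_v(c)$. Whenever we permute neurons of $\theta'$, we permute the rows of $T$ accordingly. We need two observations.

**(i) Triangular form.** *Let $S$ be an invertible matrix on $\mathcal U_l$ with entries in $\mathbb A$. Suppose that $z_w(c)$ and $\pm z_w'(Sc)$ have the same Hessian at $0$ for some $w\in V_{l+1}$. After a permutation of layer $l$ of $\theta'$,*
$$S(\gamma,s)=\big(S^-\gamma,\ (t_vs_v+\rho_v(\gamma))_{v\in V_l}\big),\qquad\gamma\in\mathcal U_{l-1},\ s\in\mathbb R^{V_l},$$
*where $t_v\ne0$, the $\rho_v$ are linear, and $S^-$ is invertible with entries in $\mathbb A$.*

For $u\in V_l$, put $\ell_u(\beta)=(S^{-1}e_u)\cdot\beta$. For distinct $u,v\in V_l$ we have $(\ell_u\ell_v)(E)z_w(0)=\pm E_uE_vz_w'(0)=0$. By genericity and Lemma 10, $\ell_u\ell_v$ vanishes on $Z_l$. So at most one of the $n_l$ forms is nonzero on each of the $n_l$ components. Each form is nonzero on some component, hence on exactly one, and different forms correspond to different components. If $\ell_u$ corresponds to component $j$, it vanishes on the span of the others, which is the hyperplane $\beta_j=0$. Thus $S^{-1}e_u$ is a multiple of $e_j$, proving (i).

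**(ii) Matching poles.** *In the notation of (i), let $v\in V_l$, $w\in V_{l+1}$ and $t_w=\pm1$. Suppose that, for all small $\gamma$, the functions*
$$s\mapsto W_{wv}\,z_v(\gamma)^m\,\tau\big(z_v(\gamma)+s\big),$$
$$s\mapsto t_wW'_{wv}\,z'_v(S^-\gamma)^m\,\tau\big(z'_v(S^-\gamma)+\rho_v(\gamma)+t_vs\big)$$
*have the same complex poles and residues. Then*
$$t_v=\pm1,\qquad\rho_v=0,\qquad z_v(\gamma)=t_vz_v'(S^-\gamma),\qquad W'_{wv}=t_wt_v^{m+1}W_{wv}.\tag{8}$$

For real $A,t\ne0$ and real $b$, the poles of $A\tau(ts+b)$ are the points $-b/t+i(\omega/|t|)(2\mathbb Z+1)$, each with residue $A/t$. Here $\omega=\pi/2$ for tanh and $\omega=\pi$ for the logistic function. By genericity, the first function has nonzero residues for small $\gamma$. Comparing spacings, positions and residues gives $|t_v|=1$ and
$$z_v=t_v(z_v'\circ S^-+\rho_v),\qquad W_{wv}z_v^m=t_wt_vW'_{wv}(z'_v\circ S^-)^m.$$
These identities hold for all $\gamma$ by analyticity. If $m=0$, then $z_v$ and $z'_v$ are bounded, so $\rho_v=0$. If $m=1$, evaluation at $\gamma=0$ gives $W_{wv}=t_wW'_{wv}$. The second identity then reads $z_v=t_vz'_v\circ S^-$, so again $\rho_v=0$. This proves (ii).

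**The last hidden layer.** By (4), observation (i) applies to $T$ with $l=L$. Fix $j\in V_L$ and put $c=(\gamma,se_j)$ in (4).

For small $\gamma$, the two terms on the left have poles on the vertical lines $\operatorname{Re}s=-z_j(\gamma)$ and $\operatorname{Re}s=z_j(-\gamma)$. These lines are distinct because $z_j(0)\ne0$. Each term on the right has poles on at most one vertical line, so the terms match in pairs. By continuity, the matching is the same for all small $\gamma$.

Thus (ii) applies with $w=o$, $t_o=1$ and $S=\varepsilon_jT$, for some sign $\varepsilon_j$. In particular,
$$z_j(\gamma)=\pm z_j'(\varepsilon_jT^-\gamma).\tag{9}$$

By (9), observation (i) applies to $T^-$. We may therefore assume that $T^-e_u=t_ue_u$ for $u\in V_{L-1}$. Putting $\gamma=se_u$ in (9) and comparing poles gives $z_u(0)=\varepsilon_jz_u'(0)/t_u$. Since $z_u(0)\ne0$, the sign $\varepsilon_j$ does not depend on $j$. Replacing $T$ by $-T$ preserves (4) and (5), so we may assume that every $\varepsilon_j$ is $1$.

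**The remaining layers.** Suppose that (8) holds for the neurons of layer $l+1$. Its third identity allows us to apply (i) to layer $l$. Setting $c=(\gamma,se_v)$ in that identity then verifies the hypothesis of (ii) for all $v\in V_l$ and $w\in V_{l+1}$. By downward induction, $T=\operatorname{diag}(t_v)$ with $t_v=\pm1$, and
$$z_v(c)=t_vz_v'(Tc),\qquad W'_{wv}=t_wt_v^{m+1}W_{wv}\qquad(v\in V).\tag{10}$$
We also have $z_o(0)=z_o'(0)$.

**The signs.** For tanh, apply the sign symmetry to each neuron of $\theta'$ with $t_v=-1$. This makes all signs in (10) positive.

For SiLU, we show that each set $J_l=\{v\in V_l:t_v=-1\}$ is empty. Since $\tau(-s)=1-\tau(s)$, we have $h'_v(Tc)=h_v(c)-\mathbf 1_{J_l}(v)z_v(c)$ for $v\in V_l$. For $w\in V_{l+1}$ it follows that
$$t_wz_w'(Tc)=z_w(c)-\sum_{v\in J_l}W_{wv}z_v(c)+\text{constant}.$$
The functions $t_wz'_w(Tc)$ and $z_w(c)$ have the same Hessian at $0$, by (10) or, when $w=o$, by (4). For $l\ge2$ and $u\in V_{l-1}$, applying $E_u^2$ gives
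$$\Big(\sum_{v\in J_l}W_{wv}W_{vu}\Big)z_u(0)\,\tau''(z_u(0))=0.$$
Genericity forces $J_l=\varnothing$.

For $l=1$, use (5). It gives $\nabla z_u'\cdot\nabla z_v'=t_ut_v\nabla z_u\cdot\nabla z_v$ for $u,v\in V_1$, and $|\nabla z_w'|=|\nabla z_w|$ for $w\in V_2$. Since $b_u'=t_ub_u$ on $V_1$ and $-\sigma'(-b)=\sigma'(b)-1$, we obtain
$$\Big|\sum_{u\in V_1}W_{wu}\big(\sigma'(b_u)-\mathbf 1_{J_1}(u)\big)\nabla z_u\Big|^2=\Big|\sum_{u\in V_1}W_{wu}\sigma'(b_u)\nabla z_u\Big|^2.$$
By genericity this holds for all parameters. If $u\in J_1$, it fails when $W_{wu}$ is the only nonzero weight into $w$, $\nabla z_u\ne0$ and $\sigma'(b_u)\ne1/2$. So $J_1=\varnothing$.

For both activations, the weights beyond the first layer now agree, as do all the values $z_v(0)$. Hence the biases agree.

**The first layer.** We now have $F(0,c)=F'(0,c)$, so $y_\alpha=y'_\alpha$ for every $\alpha$. Apply (3) to an arbitrary invariant homogeneous $\Psi$. The $y_\alpha$ with admissible $\alpha$ are independent over $\mathbb A$, so $a_\alpha=a'_\alpha$ for these $\alpha$. Since $\mathcal U_1\subset Z$,
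$$\Psi(W_1^\top\beta)=\Psi(W_1'^\top\beta)\qquad(\beta\in\mathbb R^{n_1}).$$
Invariant polynomials separate the orbits of a compact group, as one sees by approximating a continuous separating function by a polynomial and averaging. Their homogeneous parts are invariant. Thus $W_1$ and $W_1'$ are $\mathcal G$-equivalent. ∎

*Proof of Corollary 2.* If $U\in\widehat{\mathcal G}$, then $W_1U^\top$ is $\mathcal G$-equivalent to $W_1$. Conversely, let $W_1'$ be $\mathcal G$-equivalent to $W_1$. If $\mathcal G$ is finite, the subspaces $\ker(W_1'^\top-gW_1^\top)$ cover $\mathbb R^{n_1}$, so one of them is the whole space. If $n_1\ge d$, then $W_1^\top$ is onto. The orthogonal matrix $U$ with $W_1'^\top=UW_1^\top$ then preserves every orbit, and so lies in $\widehat{\mathcal G}$. ∎

### A.6. Proof of Theorems 3 and 4

We use two standard facts. First, an injective Borel map between standard Borel spaces has a Borel inverse on its image (Kechris, 1995, Cor. 15.2), and so preserves KL divergence. Second, a measure invariant under a compact group is conditionally uniform on each orbit. By the chain rule, the divergence between two invariant measures is then the divergence between their images on the orbit space.

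*Proof of Theorem 3.* Let $\pi:\mathbb R^D\to\mathbb R^D/\mathcal H$ be the orbit map, and choose a $\sigma$-compact set $\Omega_0\subset\Omega$ of full measure. The Borel set $\pi(\Omega_0)$ carries $\pi_*Q$ and $\pi_*P$. By Corollary 2, the continuous map $\pi(\theta)\mapsto f_\theta^\circ$ is injective on it. Therefore
$$\mathrm{KL}(Q^\circ\|P^\circ)=\mathrm{KL}(\pi_*Q\|\pi_*P)=\mathrm{KL}(\overline Q\|\overline P).$$
The maps $\theta\mapsto f_\theta\mapsto f_\theta^\circ$ send $\overline Q$ to $Q^{\rm aug}$ and then to $Q^\circ$, and likewise for $P$. Data processing places $\mathrm{KL}(Q^{\rm aug}\|P^{\rm aug})$ between two equal numbers. ∎

*Proof of Theorem 4.* Write $Q^{\mathcal K}$ for the average of $Q$ over a closed subgroup $\mathcal K\subset\mathcal H$. Since $P$ is invariant, the chain rule over orbits gives
$$\mathrm{KL}(Q\|P)=\mathrm{KL}(Q\|Q^{\mathcal K})+\mathrm{KL}(Q^{\mathcal K}\|P).\tag{11}$$
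With $\mathcal K=\mathcal H$, this and Theorem 3 prove (a).

Theorem 3 for the trivial group gives $\mathrm{KL}(Q^f\|P^f)=\mathrm{KL}(Q^\Pi\|P)$. Applying (11) to $Q^\Pi$, followed by data processing, yields
$$\Delta^\circ(Q\|P)=\mathrm{KL}(Q^\Pi\|\overline Q)\le\mathrm{KL}(Q\|Q^{\widehat{\mathcal G}}).$$
For finite $\mathcal G$ we have $Q\le|\mathcal G|\,Q^{\mathcal G}$, which proves (b).

For (c), put $\kappa=\|\Sigma\|_F/a+|\mu|/\sqrt a\ge1$. Let $N$ be the set of $U\in\widehat{\mathcal G}$ with $\|U-I\|_{\rm op}\le1/\kappa$. Since $\widehat{\mathcal G}$ is a compact Lie group of dimension $r$, the Haar measure of $N$ is at least $c\kappa^{-r}$, with $c>0$ depending only on $\mathcal G$. Discarding the part of the mixture outside $N$ and using convexity gives
$$\mathrm{KL}(Q\|Q^{\widehat{\mathcal G}})\le\log(\kappa^r/c)+\sup_{U\in N}\mathrm{KL}(Q\|U_*Q).$$

Write $U_*Q=\mathcal N(\mu_U,\Sigma_U)$. For $U\in N$ we have $|\mu-\mu_U|\le|\mu|/\kappa$ and $\|\Sigma-\Sigma_U\|_F\le2\|\Sigma\|_F/\kappa$. The two covariances have equal determinants, so $\operatorname{tr}(\Sigma^{-1}\Sigma_U)\ge D$. Consequently
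$$\operatorname{tr}(\Sigma_U^{-1}\Sigma)-D\le\operatorname{tr}(\Sigma_U^{-1}\Sigma)+\operatorname{tr}(\Sigma^{-1}\Sigma_U)-2D=\|\Sigma_U^{-1/2}(\Sigma-\Sigma_U)\Sigma^{-1/2}\|_F^2.$$
The Gaussian KL formula now gives
$$\mathrm{KL}(Q\|U_*Q)\le\frac{2\|\Sigma\|_F^2}{a^2\kappa^2}+\frac{|\mu|^2}{2a\kappa^2}\le2,$$
which proves (c).

For (d), let $q_h$ be the density of $h_*Q$. By (a),
$$\epsilon=\mathbb E_Q\log\Big(1+\sum_{h\ne1}\frac{q_h}{q_1}\Big).$$
Since $0\le\log(1+u)\le\sqrt u$ for $u\ge0$, we get $0\le\epsilon\le\sum_{h\ne1}\int\sqrt{q_1q_h}$. For Gaussians with both covariances bounded by $s^2I$, each integral is at most $\exp(-|h\mu-\mu|^2/(8s^2))$. ∎

### A.7. Proof of Proposition 5 and Theorem 6

*Proof of Proposition 5.* The operator $S_k$ preserves the space of homogeneous polynomials of each degree $j$. Its determinant on that space is a real-analytic function on the connected manifold $\mathcal G^k$, and equals $1$ at $(I,\dots,I)$. Almost surely, these determinants are nonzero for all $j$ and $k$. Comparing Taylor expansions at $0$ shows that $S_k$ is then injective on analytic functions. Both $Q^f$ and $P^f$ are carried by the $\sigma$-compact set $\{f_\theta:\theta\in\mathbb R^D\}$, so $S_k$ preserves their divergence. ∎

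*Proof of Theorem 6.* The Gram matrix in $L^2(\mathcal X)$ of the functions $\partial f_\theta^\circ/\partial\theta_i$ is analytic in $\theta$. Its rank therefore takes its maximum value $k$ on an open set of full measure. Fix a generic $\theta_0$ in that set.

Choose $x_1,\dots,x_k\in\mathcal X$ such that $\eta(\theta)=(f_\theta^\circ(x_i))_{i\le k}$ has rank $k$ at $\theta_0$. Complete $\eta$ to local coordinates $(\eta,\zeta)$. Near $\theta_0$, evaluation at the $x_i$ is injective on the $k$-dimensional span of the partial derivatives. Hence $\partial_\zeta f_\theta^\circ=0$. Locally, then, $f_\theta^\circ$ depends only on $\eta$ and determines $\eta$.

The set of parameters with the same average as $\theta_0$ thus has local dimension $D-k$. By Corollary 2 it is an $\mathcal H$-orbit. This orbit has dimension $r$: either $\mathcal H$ is finite, or $W_1$ has rank $d$ and so has trivial stabilizer in $\widehat{\mathcal G}$. Therefore $k=D-r$, proving (a). The range of $\eta$ contains a neighborhood of $\eta(\theta_0)$, so the $x_i$ are pseudo-shattered. This proves (b).

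For (c), take $\theta_0\in\Theta$, fix $\zeta$, and write $g_\eta$ for the resulting family. Its partial derivatives are analytic in $x$, so they remain independent in $L^2(X)$. Reparametrize linearly so that at $\eta_0=\eta(\theta_0)$ they form an orthonormal system $e_1,\dots,e_k$. This Gaussian regression model is differentiable in quadratic mean, with Fisher information $s^{-2}I$ at $\eta_0$. The functional $\psi(\eta)=(\langle g_\eta,e_i\rangle)_{i\le k}$ has derivative $I$ there.

Under these conditions, the local asymptotic minimax theorem (van der Vaart, 1998, Thm. 8.11) states that every sequence of estimators $\widehat\psi_n$ satisfies
$$\liminf_{n\to\infty}\ \sup_\eta\ n\,\mathbb E|\widehat\psi_n-\psi(\eta)|^2\ge s^2k,$$
where the supremum is over any fixed neighborhood of $\eta_0$. Take $\widehat\psi_n=(\langle\widehat f_n,e_i\rangle)_{i\le k}$. Bessel's inequality gives $|\widehat\psi_n-\psi(\eta)|\le\|\widehat f_n-g_\eta\|_{L^2(X)}$, and (c) follows. ∎

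## B. Examples and Counterexamples

**Linear models.** Let $\mathcal G=\{\pm I\}$, $f_w(x)=w^\top x$, $P=\mathcal N(0,I)$ and $Q=\mathcal N(\mu,I)$. Every average is zero, so $\mathrm{KL}(Q^\circ\|P^\circ)=0$ and the gap is $|\mu|^2/2$. By (11), $\mathrm{KL}(Q^{\rm aug}\|P^{\rm aug})\ge|\mu|^2/2-\log2$. The conclusions of Theorems 3 and 4(b) thus fail by arbitrarily large amounts.

**One hidden layer.** If $L=1$, each row of $W_1$ can be moved by its own element of $\mathcal G$ without changing the average. For nontrivial $\mathcal G$ this generically changes $W_1W_1^\top$, so Theorem 1 fails. The requirement of two hidden layers is sharp.

**ReLU.** Let $L=2$, and let all weights and biases of the second hidden layer be positive. That layer then acts linearly, and the network computes a function with one hidden layer. The previous example applies on this open set of parameters.

**Non-generic parameters.** A tanh network with zero biases is odd, so its average over any group containing $-I$ vanishes. The exceptional set in Theorem 1 cannot be empty.
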